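# Sharp Network-Size Thresholds for the Stepsize of Retraction-Free EXTRA on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

RF-EXTRA is a retraction-free primal-dual method for decentralized optimization on the Stiefel manifold. Even at a fixed spectral gap, its known $\mathcal O(1/K)$ guarantee on $n$ agents needs a stepsize $\mathcal O(n^{-1/2})$, or $\mathcal O(n^{-1/4})$ if the initial joint error is zero. We determine the true exponents. Fix the matrix dimensions, a large enough penalty, the correction parameter $\theta$, and a bound $\sigma\in(0,1)$ on the second singular value of the mixing matrix. From a common feasible start, with smoothness constants prescribed on a ball containing the manifold, the worst-case stepsize thresholds are $n^{-\gamma+o(1)}$ and $n^{-\gamma/2+o(1)}$. The exponent $\gamma(\theta,\sigma)\in(0,1/2)$ is given by an explicit planar condition and tends to $1/2$ as $\sigma\to1$. A global smoothness bound changes the exponents to $4\gamma/5$ and $4\gamma/9$. In our lower-bound instances the iterates diverge to infinity. Polynomially small stepsizes are also needed for worst-case PCA data on random regular graphs of large fixed degree. In contrast, taking $\theta$ of order $1/\log n$ permits stepsizes of order $1/\log n$.

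## 1 Introduction

In Euclidean decentralized optimization with globally Lipschitz gradients, the spectral gap controls the effect of the network. EXTRA [2] admits a stepsize that depends on this gap but not on the number of agents [3]. On a family of expanders, one stepsize therefore serves all network sizes.

Principal component analysis (PCA) and related tasks lead instead to the constrained problem

$$
\min_{X\in\mathrm{St}(d,r)} f(X):=\frac1n\sum_{i=1}^n f_i(X),\qquad \mathrm{St}(d,r):=\{X\in\mathbb R^{d\times r}:X^\top X=I_r\},
$$

where only agent $i$ knows $f_i$. For this problem Li and Hu [1] proposed RF-EXTRA, which runs EXTRA on a penalized ambient vector field, and proved an $\mathcal O(1/K)$ rate.

Their theorem restricts the stepsize $\alpha$ in terms of $n$ in two ways. First, the initial joint error, meaning the stacked disagreement of the primal and auxiliary variables, must have Frobenius norm at most one. With heterogeneous gradients this forces $\alpha=\mathcal O(n^{-1/2})$, even from a common starting point. Second, their explicit stepsize bound implies $\alpha=\mathcal O(n^{-1/4})$, even if that error is zero. Both restrictions come from bounding one agent's error by the error of the whole network, so they may look like artifacts of the proof. We ask:

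*At a fixed spectral gap, how fast must the stepsize of RF-EXTRA decrease with the number of agents?*

### 1.1 Related Work

#### 1.1.1 Limits of decentralized methods in Euclidean space

Hong, Zeng, Zhang and Sun [4] showed that several decentralized methods can diverge when the local gradients are not globally Lipschitz. Their starting point is chosen according to the stepsize. Here the starting point is fixed and feasible, and the network itself drives an agent away. Recent sharp results for gradient tracking on strongly convex problems [5, 6] are expressed through the spectrum of the mixing matrix. The growth of disturbances under second-order feedback is familiar as string instability [16], and [17] studies the loss of stability of consensus dynamics in growing networks. In our examples, the linear disagreement recursion remains uniformly stable in $\ell_2$.

#### 1.1.2 Decentralized methods on the Stiefel manifold

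The field used by RF-EXTRA comes from DESTINY, due to Wang and Liu [7]. The analyses of DESTINY, of retraction-free gradient tracking [8], and of the landing method PLADOS [9] all impose stepsize bounds that decay polynomially in $n$. In the last two, a factor $n^{-1/2}$ keeps every agent near the manifold. These conditions, like those of [1], are sufficient conditions. To our knowledge, no earlier work proves a polynomial decay necessary at a fixed gap. The variants of EXTRA in [10, 11] use projections or retractions and are not covered by our results.

#### 1.1.3 Markov operators on $\ell_p$

We borrow three ideas. Reducing an $\ell_p$ numerical range to a two-point computation is the method behind the optimal sector for symmetric Markov semigroups [12, 13]. We add a coordinate to that computation to record the spectral gap. The resulting ellipses are, for integer branching numbers, the $\ell_p$ spectra of homogeneous trees [14]. Finally, deducing transient growth from an approximate eigenvector is standard in the theory of pseudospectra [15].

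### 1.2 Contribution

Fix $d\ge\max\{r,2\}$, a large enough penalty $\beta$, the correction parameter $\theta\in(0,1/2]$, and a bound $\sigma\in(0,1)$ on the second singular value. All agents start at the same feasible point.

- **Exact exponents.** Theorems 1 and 3 identify the threshold below which every stepsize gives the $\mathcal O(1/K)$ rate on every instance:

| Gradient Lipschitz constant prescribed | Common start | Zero initial joint error |
|---|---|---|
| On a bounded set: sufficient condition of [1] | $n^{-1/2}$ | $n^{-1/4}$ |
| On a ball containing that set: threshold | $n^{-\gamma+o(1)}$ | $n^{-\gamma/2+o(1)}$ |
| Globally: threshold | $n^{-4\gamma/5+o(1)}$ | $n^{-4\gamma/9+o(1)}$ |

  Here $0<\gamma<1/2$, and $\gamma\to1/2$ as $\sigma\to1$. Thus both exponents of [1] can be improved at every fixed gap, and neither can be improved uniformly over gaps.

- **Divergence for PCA.** Let $d>r$, and take a random regular graph of large fixed degree with Metropolis weights. There is $c>0$ such that, with high probability, every choice of $\beta\ge1$ and $n^{-c}\le\alpha\le1/\beta$ makes RF-EXTRA diverge on some PCA data (Theorem 4).

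- **A remedy.** If $\theta$ may depend on $n$, then suitable choices of $\theta$ and $\alpha$ of order $1/\log n$ give the rate $\mathcal O((\log n)/K)$ (Theorem 2).

The divergent instances depend on the parameters of the algorithm.

### 1.3 Organization

Section 2 recalls the method and defines $\gamma$. Section 3 proves the convergence results, and Section 4 constructs the divergent instances. Section 5 lists what remains open.

### 1.4 Notation

We take $n\ge2$ and write $\|X\|$ for the Frobenius norm. For a stack $\mathbf Y=(Y_1,\dots,Y_n)$, let

$$
\|\mathbf Y\|_p:=\Big(\sum_i\|Y_i\|^p\Big)^{1/p},\qquad |\mathbf Y|_p:=n^{-1/p}\|\mathbf Y\|_p,\qquad \|\mathbf Y\|_\infty:=\max_i\|Y_i\|.
$$

An $n\times n$ matrix $A$ acts on stacks blockwise. Its induced norm $\|A\|_p$ on $\mathbb C^n$ bounds this action up to a factor depending only on $d,r$. We set $J:=\frac1n\mathbf 1\mathbf 1^\top$, $\bar Y:=\frac1n\sum_iY_i$ and $\widetilde{\mathbf Y}:=(I-J)\mathbf Y$.

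The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,r,\beta,\theta,\sigma$ and the exponents under discussion.

## 2 RF-EXTRA and Its Critical Exponent

For a differentiable function $\phi$, define

$$
G[\phi](X):=\nabla\phi(XX^\top X)\frac{3I_r-X^\top X}{2}-X\operatorname{sym}\big(X^\top\nabla\phi(XX^\top X)\big)
$$

and $H[\phi](X):=G[\phi](X)+\beta X(X^\top X-I_r)$. On the manifold, $G[\phi]$ is the Riemannian gradient. Put $H_i:=H[f_i]$, $G:=G[f]$, $H:=H[f]$ and $\mathbf H_k:=(H_i(X_{i,k}))_i$.

Given a mixing matrix $W$ and $V:=\theta I+(1-\theta)W$, RF-EXTRA sets $\mathbf s_0=-\alpha\mathbf H_0$ and iterates

$$
\mathbf X_{k+1}=W\mathbf X_k+\mathbf s_k,\qquad
\mathbf s_{k+1}=\mathbf s_k+(W-V)\mathbf X_k-\alpha(\mathbf H_{k+1}-\mathbf H_k).\tag{1}
$$

The average satisfies $\bar X_{k+1}=\bar X_k-\alpha\bar H_k$. For a common start, put $\mathbf X_{-1}:=\mathbf X_0$ and $\mathbf H_{-1}:=0$. Eliminating $\mathbf s_k$ gives

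$$
\mathbf X_{k+1}=(I+W)\mathbf X_k-V\mathbf X_{k-1}-\alpha(\mathbf H_k-\mathbf H_{k-1}),\qquad k\ge0.\tag{2}
$$

Define polynomials in $w$ by $\Phi_{-1}=0$, $\Phi_0=1$ and $\Phi_{k+1}=(1+w)\Phi_k-(\theta+(1-\theta)w)\Phi_{k-1}$. Then $\Phi_k(1)=k+1$, and

$$
\mathbf X_k=\mathbf X_0-\alpha\sum_{j=0}^{k-1}\Phi_{k-1-j}(W)(\mathbf H_j-\mathbf H_{j-1}).\tag{3}
$$

The characteristic polynomial is $\chi(z,w):=z^2-z+\theta-w(z-1+\theta)$. Let $\mathcal S$ be the open set of $w\in\mathbb C$ for which both of its roots satisfy $|z|<1$. The polynomials $\Phi_k$ decay geometrically, uniformly on compact subsets of $\mathcal S$, and

$$
\sum_{k\ge0}\Phi_k(w)z^{-k-2}=\frac1{\chi(z,w)}\qquad(w\in\mathcal S,\ |z|\ge1).\tag{4}
$$

The eigenvalues of $W$ are real, but its behavior in $\ell_p$ on large networks is governed by a complex region. For $2\le p<\infty$, put $\tau:=1-2/p$ and $A_p(x):=x\cosh(\tau\operatorname{arcosh}(1/x))$, with $A_p(0):=0$. Define

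$$
\begin{aligned}
\mathcal C_p&:=\{(x,w)\in[0,1]\times\mathbb C:\ |w-x|+|w+x|\le2A_p(x)\},\\
\mathcal K_p(\sigma)&:=\{w:\ (x,w)\in\mathcal C_p\text{ for some }x\le\sigma\}.
\end{aligned}
$$

Thus $\mathcal K_p(\sigma)$ is a union of filled ellipses. It increases with $p$, starting from $\mathcal K_2(\sigma)=[-\sigma,\sigma]$. For $x=1/\cosh s$ with $s\ge0$, the identity $|\cosh\xi-1|+|\cosh\xi+1|=2\cosh\operatorname{Re}\xi$ gives

$$
(x,x\cosh\xi)\in\mathcal C_p\iff|\operatorname{Re}\xi|\le\tau s.\tag{5}
$$

The critical exponent is defined by

$$
p_*:=\sup\{p\ge2:\mathcal K_p(\sigma)\subset\mathcal S\},\qquad \gamma(\theta,\sigma):=1/p_*.
$$

**Lemma 1 (The two regions).** *The sets $\mathcal C_p$ and $\mathcal K_p(\sigma)$ are compact and convex. A point $w=1-\lambda$ lies in $\mathcal S$ if and only if*

$$
4\theta(\operatorname{Im}\lambda)^2<(1-\theta)^2|\lambda|^2\big(4\operatorname{Re}\lambda-(2-\theta)|\lambda|^2\big).\tag{6}
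$$

*Moreover, $0<\gamma<1/2$ and*

$$
\gamma\ge\frac12-\frac{1-\theta}{2\sigma}\sqrt{\frac{1-\sigma^2}{\theta}}.\tag{7}
$$

*Proof.* The derivative of $F(y):=\cosh(\tau\operatorname{arcosh}y)$ at $y=\cosh s$ is $\tau\sinh(\tau s)/\sinh s$. It is nonincreasing because $s\coth s$ increases. Hence $F$ is concave, and so is $A_p(x)=xF(1/x)$. Since $A_p$ is also continuous on $[0,1]$, the first claim follows.

By the Schur–Cohn criterion, both roots of $z^2+a_1z+a_0$ lie in the open unit disc exactly when $|a_1-a_0\overline{a_1}|<1-|a_0|^2$. Here $a_1=\lambda-2$ and $a_0=1-(1-\theta)\lambda$, so

$$
\begin{aligned}
a_1-a_0\overline{a_1}&=-(1-\theta)(2\operatorname{Re}\lambda-|\lambda|^2)+2\mathrm i\theta\operatorname{Im}\lambda,\\
1-|a_0|^2&=(1-\theta)\big(2\operatorname{Re}\lambda-(1-\theta)|\lambda|^2\big).
\end{aligned}
$$

Squaring gives (6). This step is reversible because (6) implies $|a_0|<1$. In particular, $(-1,1)\subset\mathcal S$.

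As $p\downarrow2$, the compact sets $\{(x,w)\in\mathcal C_p:x\le\sigma,\ w\notin\mathcal S\}$ decrease and have empty intersection. Hence $p_*>2$. For small $t>0$, the point $w=1-t(1+\mathrm i)$ violates (6) and satisfies $|w-\sigma|+|w+\sigma|<2$. Since $A_p(\sigma)\to1$ as $p\to\infty$, we get $p_*<\infty$.

Finally, let $p<p_*$ and $\sigma=1/\cosh s$. The ellipse at $x=\sigma$ has semiaxes $A=\sigma\cosh\tau s$ and $B=\sigma\sinh\tau s$, and it contains $w=A^2+\mathrm iB\sqrt{1-A^2}$. At this point,

$$
\operatorname{Re}\lambda\le1-\sigma^2,\qquad \frac{|\operatorname{Im}\lambda|}{|\lambda|}=\frac{\sigma\sinh\tau s}{\tanh s}\ge\sigma\tau.
$$

So (6) gives $\theta\sigma^2\tau^2\le(1-\theta)^2(1-\sigma^2)$. Letting $p\uparrow p_*$ proves (7). ∎

For example, the usual choice $\theta=1/2$ with $\sigma=0.99$ has $\gamma>0.449$.

## 3 Convergence Analysis

We measure disagreement in $\ell_p$ with $p$ close to $p_*$. Passing to a single agent then costs a factor $n^{1/p}$ instead of $n^{1/2}$.

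### 3.1 Standing assumptions

As in [1], let $\mathcal R:=\{X:\|X^\top X-I_r\|\le1/6\}$, and let $\mathcal B$ be the centered ball of radius $\sqrt{7r/6}+1$. Points of $\mathcal R$ have norm at most $\sqrt{7r/6}$. Let $\mathcal B'$ be the centered ball of radius $(\sqrt{7r/6}+1)^3$, which contains $XX^\top X$ for all $X\in\mathcal B$. Two parameters, $\kappa$ and $\nu$, index the four cases.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is Lipschitz continuous, and $\|\nabla f_i(0)\|\le1$. Its Lipschitz constant is at most one on $\mathcal B'$ (case $\kappa=0$) or on all of $\mathbb R^{d\times r}$ (case $\kappa=1/4$).

**Assumption 2 (Network).** $W$ is symmetric, nonnegative and stochastic, with $\|W-J\|_2\le\sigma$.

**Assumption 3 (Initialization).** All agents start at one point $X_0\in\mathrm{St}(d,r)$ (case $\nu=1$). In case $\nu=2$ we also require $H_1(X_0)=\dots=H_n(X_0)$, so that $\widetilde{\mathbf X}_0=\widetilde{\mathbf s}_0=0$.

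Let $C_0$ and $M_g$ be the suprema of $\|\nabla\phi(XX^\top X)\|$ and $\|G[\phi](X)\|$ over $X\in\mathcal R$ and all $\phi$ allowed by Assumption 1. Except in Theorem 4, we fix

$$
\beta\ge\max\{56,\ (6+21C_0)/5,\ 12\sqrt2(M_g+1)\},
$$

which is the penalty condition of [1] for this class. We measure a run by

$$
\mathcal E:=\sum_{k\ge0}\Big(\|G(\bar X_k)\|^2+\|\bar X_k^\top\bar X_k-I_r\|^2+|\widetilde{\mathbf X}_k|_2^2\Big).
$$

The average of the first $K$ terms is at most $\mathcal E/K$.

### 3.2 Stability of the linear recursion in $\ell_p$

**Lemma 2 (Stability independent of $n$).** *For $2\le p<p_*$ there are $C$ and $\rho<1$ such that every $W$ satisfying Assumption 2 obeys*

$$
\|\Phi_k(W)(I-J)\|_p\le C\rho^k\qquad(k\ge0).
$$

*Proof.* Let $\Gamma$ be the boundary of a small convex neighborhood of $\mathcal K_p(\sigma)$ whose closure lies in $\mathcal S$. By compactness, there is $\eta\in(0,1-\sigma)$ with $\operatorname{dist}(\Gamma,\mathcal K_p(\sigma+\eta))\ge\eta$. We claim that

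$$
\|(wI-W)u\|_p\ge c\|u\|_p\qquad(w\in\Gamma,\ u\in\mathbb C^n,\ Ju=0).\tag{8}
$$

Normalize $\|u\|_p=1$, and put $g_i:=|u_i|^{p/2}$ and $y:=(wI-W)u$.

*Case 1: $\|g\|_1^2\le\eta n$.* Define

$$
x:=\sum_{i,j}W_{ij}g_ig_j,\qquad \zeta:=\sum_{i,j}W_{ij}u_j\overline{u_i}|u_i|^{p-2}.
$$

Symmetrize the second sum in $i,j$, and use the weights $m_{ij}:=W_{ij}(g_i^2+g_j^2)/2$, which sum to one. If $g_i=e^sg_j>0$ and $\vartheta=\arg(u_j\overline{u_i})$, the pair $(i,j)$ contributes

$$
m_{ij}\Big(\frac1{\cosh s},\ \frac{\cosh(\tau s+\mathrm i\vartheta)}{\cosh s}\Big)
$$

to $(x,\zeta)$. If $g_ig_j=0$, it contributes $m_{ij}(0,0)$. By (5) and convexity, $(x,\zeta)\in\mathcal C_p$.

Moreover, $x\le\sigma+\|g\|_1^2/n\le\sigma+\eta$, so $\zeta\in\mathcal K_p(\sigma+\eta)$. Hölder's inequality gives

$$
\|y\|_p\ge\Big|\sum_iy_i\overline{u_i}|u_i|^{p-2}\Big|=|w-\zeta|\ge\eta.
$$

*Case 2: $\|g\|_1^2>\eta n$.* The indices with $g_i\ge\frac12\sqrt{\eta/n}$ contribute at least $\frac12\sqrt{\eta n}$ to $\|g\|_1$. Since $\|g\|_2=1$, there are at least $\eta n/4$ of them. Hence $\|u\|_2\ge cn^{1/2-1/p}$. On mean-zero vectors the spectrum of $W$ lies in $[-\sigma,\sigma]\subset\mathcal K_p(\sigma)$, so

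$$
n^{1/2-1/p}\|y\|_p\ge\|y\|_2\ge\eta\|u\|_2.
$$

This proves (8). The lemma now follows from Cauchy's formula $\Phi_k(W)=\frac1{2\pi\mathrm i}\oint_\Gamma\Phi_k(w)(wI-W)^{-1}dw$ on the mean-zero subspace. ∎

### 3.3 Averaged descent and disagreement

In this subsection, constants depend only on $d,r,\beta$. The first lemma is a version of the centralized estimates in [1, 7]. It uses their merit function

$$
h(X):=\tfrac32f(X)-\tfrac12f(XX^\top X)+\tfrac\beta4\|X^\top X-I_r\|^2
$$

and the following inequality [7, Lemma 2.2], valid for $\beta\ge(6+21C_0)/5$:

$$
\|H(X)\|^2\ge\|G(X)\|^2+\beta\|X^\top X-I_r\|^2\qquad(X\in\mathcal R).\tag{9}
$$

**Lemma 3 (One inexact step).** *Under Assumption 1, let $X\in\mathcal R$, $\|E\|\le1$, $\alpha\le c$ and $X^+:=X-\alpha(H(X)+E)$. Then $X^+\in\mathcal R$ and*

$$
h(X^+)\le h(X)-\tfrac\alpha8\|H(X)\|^2+3\alpha\|E\|^2.
$$

*Proof.* With $Q:=X^\top X-I_r$, we have

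$$
(X^+)^\top X^+-I_r=\big(I_r-2\alpha\beta X^\top X\big)Q-2\alpha\operatorname{sym}\big(X^\top(G(X)+E)\big)+\mathcal O(\alpha^2).
$$

For small $\alpha$, its norm is at most $\frac16(1-\frac53\alpha\beta)+3\alpha(M_g+1)+C\alpha^2\le\frac16$.

Next, $\nabla h(X)-H(X)=\frac32(\nabla f(X)-\nabla f(XX^\top X))$. By (9), its norm is at most $2\|Q\|\le\frac12\|H(X)\|$. Therefore

$$
\langle\nabla h,H+E\rangle\ge\tfrac12\|H\|^2-\tfrac32\|H\|\|E\|\ge\tfrac14\|H\|^2-\tfrac94\|E\|^2.
$$

Since $\nabla h$ is $C$-Lipschitz on $\mathcal B$, the descent inequality follows. ∎

Fix $R\ge1$, with $R=1$ if $\kappa=0$. Call iterate $k$ *safe* if $\bar X_k\in\mathcal R$ and $\|\widetilde{\mathbf X}_k\|_\infty\le R$. On the ball of radius $\sqrt{7r/6}+R$, each $H_i$ is Lipschitz with constant $\Lambda:=CR^4\ge1$. At a safe iterate, $E_k:=\bar H_k-H(\bar X_k)$ therefore satisfies

$$
\|E_k\|\le\Lambda|\widetilde{\mathbf X}_k|_q\qquad(q\ge2).\tag{10}
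$$

Write $\varphi_{k,q}:=\|\Phi_k(W)(I-J)\|_q$ and $\varphi:=\sum_k\varphi_{k,2}\ge1$.

**Lemma 4 (Disagreement and accumulation).** *Let Assumptions 1–3 hold and $\alpha\le1$. If $k\ge1$ and iterates $0,\dots,k-1$ are safe, then for $q\ge2$,*

$$
|\widetilde{\mathbf X}_k|_q\le C\alpha^\nu\varphi_{k-1,q}+C\sum_{j=1}^{k-1}\varphi_{k-1-j,q}\Big[\alpha\Lambda\big(|\widetilde{\mathbf X}_j|_q+|\widetilde{\mathbf X}_{j-1}|_q\big)+\alpha^2\|H(\bar X_{j-1})\|\Big].\tag{11}
$$

*If all iterates are safe, all $\|E_k\|\le1$, and $\alpha\Lambda\varphi\le c$, then $\mathcal E\le C/\alpha$.*

*Proof.* Apply $I-J$ to (3). The term $j=0$ has norm at most $C\alpha\varphi_{k-1,q}$, and it vanishes if $\nu=2$. For $j\ge1$, comparison with $H_i(\bar X_j)$ and $H_i(\bar X_{j-1})$ gives

$$
|\mathbf H_j-\mathbf H_{j-1}|_q\le\Lambda\big(|\widetilde{\mathbf X}_j|_q+|\widetilde{\mathbf X}_{j-1}|_q\big)+C\alpha\|\bar H_{j-1}\|.
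$$

Together with (10), this proves (11).

Let $\Sigma_X:=\sum_{k\le K}|\widetilde{\mathbf X}_k|_2^2$ and $\Sigma_H:=\sum_{k\le K}\|H(\bar X_k)\|^2$. Young's convolution inequality in (11) yields

$$
\Sigma_X\le C\varphi^2\big(\alpha^2+\alpha^2\Lambda^2\Sigma_X+\alpha^4\Sigma_H\big).
$$

For small $c$, this implies $\Lambda^2\Sigma_X\le(1+\Sigma_H)/48$. The oscillation of $h$ on $\mathcal B$ is at most $C$, so Lemma 3 and (10) give $\frac\alpha8\Sigma_H\le C+3\alpha\Lambda^2\Sigma_X$. Hence $\Sigma_H+\Sigma_X\le C/\alpha$ for every $K$, and (9) completes the proof. ∎

### 3.4 The $\mathcal O(1/K)$ rate

**Theorem 1 (Convergence below the threshold).** *Let Assumptions 1–3 hold, and let $2\le p<p_*$. If*

$$
0<\alpha\le c\,n^{-1/((\nu+\kappa)p)},
$$

*then $\mathcal E\le C/\alpha$.*

*Proof.* Take $R=1$ if $\kappa=0$, and $R=c_0\alpha^{-1/4}$ if $\kappa=1/4$. By choosing first $c_0$ and then $c$ small, we make $\alpha\Lambda$ as small as we wish while keeping $R\ge1$.

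We show by induction that every iterate is safe and satisfies $|\widetilde{\mathbf X}_k|_p\le C_1\alpha^\nu$. This is clear for $k=0$. If it holds before time $k$, then Lemma 2 and (11) give

$$
|\widetilde{\mathbf X}_k|_p\le C_2\alpha^\nu(1+C_1\alpha\Lambda),
$$

with $C_2$ independent of $c_0,c,C_1$. Set $C_1:=2C_2$ and require $C_1\alpha\Lambda\le1$. The bound then propagates.

By (10), $\|E_{k-1}\|\le1$, so Lemma 3 gives $\bar X_k\in\mathcal R$. Also $\|\widetilde{\mathbf X}_k\|_\infty\le C_1n^{1/p}\alpha^\nu\le R$ for small $c$. This closes the induction. Since $\varphi\le C$ by Lemma 2, the second part of Lemma 4 applies. ∎

The same scheme permits much larger stepsizes if the correction is weakened as the network grows.

**Theorem 2 (A small correction parameter).** *There are $c,C$ depending only on $d,r,\beta,\sigma$ such that, under Assumptions 1–3, the conditions $0<\theta\le c/\log n$ and $0<\alpha\le c\theta$ imply $\mathcal E\le C/\alpha$. Equality in both conditions gives $\mathcal E=\mathcal O(\log n)$.*

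*Proof.* Let $T_q:=\sum_{k\ge0}\|W^k(I-J)\|_q$. Then $T_2\le(1-\sigma)^{-1}$ and $T_\infty\le\sum_k\min\{2,\sqrt n\,\sigma^k\}\le C\log n$. For small $c$, both satisfy $\theta T_q\le1/4$.

Consider power series in $1/z$ whose coefficients are operators on the mean-zero subspace of $\ell_q$. The sum of the coefficient norms is a submultiplicative norm. In this norm, the series

$$
(zI-W)^{-1},\qquad(z-1+\theta)^{-1},\qquad\psi(z):=\frac{z-1}{z-1+\theta}
$$

are bounded by $T_q$, $1/\theta$ and $2$, respectively. We have $\chi(z,W)=(z-1+\theta)(zI-W-\theta\psi(z)I)$. A Neumann series bounds the inverse of the second factor by $2T_q$. Reading off the coefficients of $1/\chi$ and $(z-1)/\chi$ from (4), we obtain

$$
\varphi\le C/\theta,\qquad\sum_{k\ge0}\|(\Phi_k-\Phi_{k-1})(W)(I-J)\|_\infty\le C\log n.
$$

Take $R=1$. If the iterates before $k$ are safe, summation by parts in (3) gives $\|\widetilde{\mathbf X}_k\|_\infty\le C\alpha\log n\le1/\Lambda$. By (10), Lemma 3 and induction, all iterates are safe and all $\|E_k\|\le1$. Finally, $\alpha\Lambda\varphi\le C\alpha/\theta$ is small, so Lemma 4 applies. ∎

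## 4 Divergence Analysis

We now keep $\theta$ fixed. We first build networks on which the linear recursion amplifies a bounded input by $n^{\gamma-o(1)}$. We then show that this amplification survives the nonlinear terms and causes divergence.

### 4.1 Networks with maximal amplification

**Lemma 5 (Amplification).** *Let $p>p_*$. For every large enough real $N$ and every integer $n\ge N$, there are a matrix $W$ satisfying Assumption 2, a vector $g\in[0,1]^n$ with at most $N$ nonzero entries, and an index $l\le C\log N$ such that*

$$
\|\Phi_l(W)g\|_\infty\ge N^{1/p}.
$$

*Proof.* Choose $p_*<p_1<p_2<p$ and $(x,w_0)\in\mathcal C_{p_1}$ with $x\le\sigma$ and $w_0\notin\mathcal S$. Since $0\in\mathcal S$, we have $x>0$. Write $x=1/\cosh s$ and $b:=e^{2s}$, so that $x=2\sqrt b/(1+b)$.

*The network.* Put $\mu_{-1}:=0$, $\mu_0:=1$ and $\mu_j:=\lceil b\mu_{j-1}\rceil$ for $j\ge1$. Then $b^j\le\mu_j\le Cb^j$ and $\mu_j/\mu_{j-1}\to b$. Let $m$ be maximal with $\sum_{j=0}^m(\mu_{j-1}+\mu_j)\le N$, so that $cN\le b^m\le N$.

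Divide the agents into layers $0,\dots,m$. Layer $j<m$ has $n_j:=\mu_{j-1}+\mu_j$ agents, and layer $m$ has the remaining $n_m\ge\mu_{m-1}+\mu_m$. Join every agent of layer $j$ to every agent of layer $j+1$ with weight $\mu_j/(n_jn_{j+1})$. Call the resulting symmetric matrix $W'$. Add $(1-\mu_{m-1}/n_m)/n_m$ to every entry of its last diagonal block to obtain a stochastic matrix $W$.

If $u\in\mathbb R^n$ has layer averages $\bar u_j$, then

$$
|u^\top W'u|\le2\sum_{j<m}\mu_j|\bar u_j\bar u_{j+1}|\le\sum_{j\le m}\big(b^{-1/2}\mu_j+b^{1/2}\mu_{j-1}\big)\bar u_j^2\le x\sum_{j\le m}n_j\bar u_j^2\le x\|u\|_2^2.
$$

The third inequality uses $\mu_j\ge b\mu_{j-1}$. Since $W-W'$ is positive semidefinite of rank one, all eigenvalues of $W$ except the largest lie in $[-x,x]$. Thus Assumption 2 holds.

*An approximate eigenvector.* Define $v_0:=1$ and

$$
\mu_jv_{j+1}+\mu_{j-1}v_{j-1}=w_0(\mu_{j-1}+\mu_j)v_j\qquad(j\ge0).
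$$

Write $w_0=x\cosh\xi$. The transfer matrices of this recurrence converge to a matrix with eigenvalues $b^{-1/2}e^{\pm\xi}$. By (5), its spectral radius is at most $b^{-1/p_1}$. In a suitable norm, all but finitely many transfer matrices therefore have norm at most $b^{-1/p_2}$. Hence $|v_j|\le Cb^{-j/p_2}$.

Let $v\in\mathbb C^n$ equal $v_j$ on each layer $j\le m-2$ and vanish elsewhere. Then $y:=(w_0I-W)v$ is supported on layers $m-2$ and $m-1$, and $\|y\|_\infty\le CN^{-1/p_2}$.

*Transient growth.* Choose a root $z_0$ of $\chi(\cdot,w_0)$ with $|z_0|\ge1$. Then $\chi(z_0,w)=(z_0-1+\theta)(w_0-w)$, so (4) gives

$$
(I-J)v=(z_0-1+\theta)\sum_{k\ge0}z_0^{-k-2}\Phi_k(W)(I-J)y.
$$

The left side has maximum norm at least $1/2$, because $v$ takes the values $0$ and $1$. By Lemma 2 in $\ell_2$ and the bound $\|y\|_2\le C\sqrt N$, the terms with $k>C\log N$ contribute at most $1/4$. Hence some $l\le C\log N$ satisfies $\|\Phi_l(W)(I-J)y\|_\infty\ge c/\log N$. The mean contributes at most $(l+1)\|y\|_\infty$, so also $\|\Phi_l(W)y\|_\infty\ge c/\log N$ for large $N$.

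Split the real and imaginary parts of $y/\|y\|_\infty$ into positive and negative parts. One of these four vectors $g$ satisfies $\|\Phi_l(W)g\|_\infty\ge cN^{1/p_2}/\log N\ge N^{1/p}$. ∎

### 4.2 Divergence above the threshold

**Theorem 3 (Matching divergent instances).** *Let $\kappa\in\{0,1/4\}$, $\nu\in\{1,2\}$ and $p>p_*$. There is $\alpha_0>0$, independent of $n$, such that whenever*

$$
n^{-1/((\nu+\kappa)p)}\le\alpha\le\alpha_0,
$$

*some $n$-agent instance with convex $f_i$ satisfies Assumptions 1–3 and has $\|\bar X_k\|\to\infty$.*

*Proof.* Choose $2\le p_-<p_*<p_+$ and $0<\delta\le1/24$ such that

$$
(\nu+\kappa+3\delta)p_+\le(\nu+\kappa)p,\qquad(\nu+\kappa+3\delta)(p_+/p_--1)\le1/8.
$$

Put $M:=\alpha^{-\nu-\kappa-3\delta}$ and apply Lemma 5 with exponent $p_+$ and $N:=M^{p_+}\le n$. We obtain $W,g,l$ with

$$
\|\Phi_l(W)g\|_\infty\ge M,\qquad\|g\|_{p_-}\le\alpha^{-1/8}M,\qquad K:=l+2\le C\log(1/\alpha).\tag{12}
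$$

Throughout the proof, $\alpha_0$ is taken small enough.

*Step 1: preliminary objectives.* Fix $X_0\in\mathrm{St}(d,r)$ and $U$ with $\|U\|=1$ and $\operatorname{sym}(X_0^\top U)=0$. Such a $U$ exists because $d\ge2$. Define

$$
\phi_1(X):=\langle U,X\rangle,\qquad\phi_2:=\sqrt{1+\phi_1^2},\qquad f_i^0:=\tfrac12(\phi_1+g_i\phi_\nu).
$$

Each $f_i^0$ is convex, and its gradient is $\frac12$-Lipschitz and bounded by one. Assumption 3 holds because $\nabla\phi_2(X_0)=0$. The fields $H_i^0:=H[f_i^0]$ are uniformly Lipschitz on bounded sets and satisfy $\|H_i^0(X)\|\le C(1+\|X\|^3)$. Consequently,

$$
\|H_i^0(X)-H_i^0(Z)\|\le C(1+\|X\|^2)\|X-Z\|\qquad(\|Z\|\le\sqrt r+1).\tag{13}
$$

If $g$ were zero, every agent would follow $Z_{k+1}=Z_k-\alpha H[\phi_1/2](Z_k)$ with $Z_0=X_0$. Since $G[\phi_1](X_0)=U$, for $k\le K$ we have

$$
Z_k=X_0-\tfrac12\alpha kU+\mathcal O(\alpha^2k^2),\qquad Z_k^\top Z_k=I_r+\mathcal O(\alpha^2k^2).
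$$

It follows that

$$
G[\phi_\nu](Z_k)=(-\alpha k/2)^{\nu-1}U+\mathcal O((\alpha K)^\nu),\tag{14}
$$

where the coefficient of $U$ equals one for $\nu=1$.

*Step 2: some agent moves far away.* Run RF-EXTRA on the $f_i^0$, and put $R:=\alpha^{-\kappa-2\delta}\le\alpha^{-1/3}$. Suppose that $\|\mathbf X_k\|_\infty\le R$ for all $k\le K$.

Set $Y_{i,k}:=X_{i,k}-Z_k$. Subtracting the two instances of (3) gives

$$
\mathbf Y_k=-\alpha\sum_{j<k}\Phi_{k-1-j}(W)(\mathbf F_j-\mathbf F_{j-1}),\tag{15}
$$

where $\mathbf F_{-1}=0$ and $F_{i,j}=\frac12g_iG[\phi_\nu](Z_j)+H_i^0(X_{i,j})-H_i^0(Z_j)$.

Define $\mathbf L_k$ by (15) with $F_{i,j}$ replaced by $\frac12g_i(-\alpha j/2)^{\nu-1}U$ for $j\ge0$. Then

$$
\mathbf L_{l+1}=-\tfrac\alpha2(\Phi_l(W)g)\otimes U\quad(\nu=1),\qquad
\mathbf L_{l+2}-\mathbf L_{l+1}=\tfrac{\alpha^2}4(\Phi_l(W)g)\otimes U\quad(\nu=2).
$$

In both cases, $\max_{k\le K}\|\mathbf L_k\|_\infty\ge\alpha^\nu M/8$.

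Lemma 2 controls the nonlinear error. It gives $\|\Phi_k(W)\|_{p_-}\le C(k+1)$, and hence $\|\mathbf L_k\|_{p_-}\le CK^2\alpha^\nu\|g\|_{p_-}$ for $k\le K$. Let $\Delta:=\max_{k\le K}\|\mathbf Y_k-\mathbf L_k\|_{p_-}$. By (13)–(15),

$$
\Delta\le CK^2\alpha\Big[(\alpha K)^\nu\|g\|_{p_-}+R^2\big(\Delta+K^2\alpha^\nu\|g\|_{p_-}\big)\Big].
$$

Since $\alpha R^2\le\alpha^{1/3}$, we can absorb the term in $\Delta$. Using (12),

$$
\Delta\le CK^4\alpha^{1/3-1/8}\alpha^\nu M\le\alpha^\nu M/16.
$$

Thus some $\|Y_{i,k}\|$ is at least $\alpha^\nu M/16=\alpha^{-\delta}R/16$. This exceeds $R+\|Z_k\|$, a contradiction. So some agent has norm greater than $R$ by time $K$.

*Step 3: modifying one objective.* Let $\pi(X):=\|XX^\top X\|$, which lies between $\|X\|^3/r$ and $\|X\|^3$. Put

$$
P_k:=\max\Big\{\alpha^{-3(\kappa+\delta)},\ \max_{j\le k}\max_i\pi(X_{i,j})\Big\}.
$$

By Step 2, $P_K\ge R^3/r\ge3P_0$. Hence $P_{k_0}\ge(1+1/K)P_{k_0-1}$ for some $1\le k_0\le K$. Label the agents so that $P_{k_0}=\pi(X_{1,k_0})$. Add to $f_1^0$ the function

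$$
\psi(X):=\tfrac A4\big(\|X\|-P_{k_0-1}\big)_+^2,\qquad A:=\alpha^{4\kappa-1}.
$$

It is convex, vanishes on $\mathcal B'$, and has an $A/2$-Lipschitz gradient. Since $A=1$ when $\kappa=1/4$, Assumptions 1 and 3 hold in all cases. The iterates up to time $k_0$ are unchanged. From now on we consider the modified run.

*Step 4: escape to infinity.* With $S_k:=X_{1,k}^\top X_{1,k}$, the additional field is

$$
T_k:=G[\psi](X_{1,k})=-\tfrac34A\omega_kX_{1,k}S_k(S_k-I_r),\qquad\omega_k:=\Big(1-\frac{P_{k_0-1}}{\pi(X_{1,k})}\Big)_+.
$$

Write $a_k:=\|X_{1,k}\|$ and $u_k:=\alpha^\kappa a_k$. When $a_k$ is large, $cA\omega_ka_k^5\le\|T_k\|\le CAa_k^5$. At $k=k_0$ we have

$$
u_k\ge\alpha^{-\delta},\quad\omega_k\ge\frac1{K+1},\quad\|T_{k-1}\|\le\tfrac12\|T_k\|,\quad\max\{\|\mathbf X_{k-1}\|_\infty,\|\mathbf X_k\|_\infty\}\le r^{1/3}a_k.\tag{16}
$$

Suppose that (16) holds at time $k$. In (2), the term $\alpha(T_k-T_{k-1})$ at agent 1 has norm at least $cu_k^4a_k/K$. At every agent, the remaining terms have norm at most $C(a_k+\alpha a_k^3)\le Cu_k^2a_k$. Therefore

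$$
a_{k+1}\ge u_k^3a_k,\qquad\max_{i\ne1}\|X_{i,k+1}\|\le Ca_{k+1}/u_k.
$$

Because $u_k\ge\alpha^{-\delta}$, these inequalities imply (16) at time $k+1$. So $u_{k+1}\ge u_k^4$ for all $k\ge k_0$, and the other agents have norm $o(a_k)$. Eventually $\|\bar X_k\|\ge a_k/(2n)$, which tends to infinity. ∎

**Remark 1.** Let $\alpha_n^*$ be the supremum of those $\bar\alpha$ for which every $0<\alpha\le\bar\alpha$ gives $\mathcal E<\infty$ on every $n$-agent instance satisfying Assumptions 1–3. Theorems 1 and 3 show that

$$
\alpha_n^*=n^{-\gamma/(\nu+\kappa)+o(1)}.
$$

The exponent balances a disagreement of size $\alpha^\nu$, amplified by $n^\gamma$, against an escape radius $\alpha^{-\kappa}$. The value $\kappa=1/4$ comes from evaluating the gradient at $XX^\top X$, which lets the field grow like $\|X\|^5$.

### 4.3 Decentralized PCA on regular graphs

Theorem 3 uses a specially designed network and objective. Divergence also occurs with standard ones, and with the penalty tuned together with the stepsize. The Metropolis matrix of a $D$-regular graph puts weight $1/(D+1)$ on each edge and each diagonal entry.

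**Theorem 4 (Divergence for PCA).** *Let $d>r$ and $X_0\in\mathrm{St}(d,r)$. There are $D_0$ and $C_\theta$, depending only on $d,r,\theta$, with the following property. Let $\beta\ge1$ and $0<\alpha\le1/\beta$. Let $W$ be the Metropolis matrix of a $D$-regular graph with $D\ge D_0$. Suppose that the ball of radius $m:=\lceil C_\theta\log(2/\alpha)\rceil$ around some vertex $o$ induces a tree. Then there are objectives $f_i(X)=-\frac12\|A_iX\|^2$ with $\|A_i\|\le1$ for which RF-EXTRA, started at $X_0$, satisfies $\|\mathbf X_k\|_\infty\to\infty$.*

*Proof.* In this proof, $c$ and $C$ depend only on $d,r$. We choose large constants in the order $\Theta\ge2$, $w\ge\Theta$, $D_0$, $C_\theta$. Put

$$
t:=\alpha\beta\in[\alpha,1],\qquad z:=w+\theta/2,\qquad B:=\frac{w}{2\Theta\sqrt t}.
$$

*Step 1: a growing linear solution.* The ratios $\rho_k:=\Phi_k(w)/\Phi_{k-1}(w)$ satisfy $\rho_1=w+1$ and $\rho_{k+1}=w+1-(\theta+(1-\theta)w)/\rho_k$. By induction, $z\le\rho_k\le w+1$.

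Give vertex $i$ the level $|i|:=\min\{\operatorname{dist}(o,i),m\}$. Let $g$ depend only on the level, with $g_o>0$ and $(Wg)_i=wg_i$ whenever $|i|<m$. Each such vertex puts weight at least $(D-1)/(D+1)$ on the next level. By induction on the level, $g$ grows from one level to the next by a factor between $w$ and $w(D+1)/(D-1)$. Choose $D_0$ so that the latter is at most $w+\theta/4$.

Set $e_{i,k}:=\frac12\alpha g_i\Phi_{k-1}(w)$, and scale $g$ so that $e_{o,m}=B$. Then

$$
\max_ig_i\le\frac{2Bz}{\alpha}\Big(\frac{w+\theta/4}{z}\Big)^m\le\alpha
$$

if $C_\theta$ is large enough. Hence $g_i\le\alpha w^{|i|-m}$.

Choose a unit vector $a$ with $\|X_0^\top a\|^2=1/2$, and let $A_i:=\sqrt{g_i}\,a^\top$. Then $H_i(X_0)=g_iU$, where

$$
U:=-(I-X_0X_0^\top)aa^\top X_0,\qquad\|U\|=\tfrac12,\qquad X_0^\top U=0.
$$

Put $Y_{i,k}:=X_{i,k}-X_0$ and $L_{i,k}:=-2e_{i,k}U$. These agree for $k=0,1$. For $k\ge1$ and $|i|<m$, the sequence $\mathbf L$ satisfies the homogeneous part of (2) at vertex $i$.

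*Step 2: the iterates follow this solution.* Define

$$
\varepsilon_{i,k}:=\tfrac12\Theta^{|i|+k-m}e_{i,k},\qquad\omega_{i,k}:=e_{i,k}+\varepsilon_{i,k}.
$$

For $k\ge1$ we have $w\omega_{i,k}\le\omega_{i,k+1}\le2\Theta w\omega_{i,k}$. If $j$ equals or is adjacent to $i$, then each of $e,\varepsilon,\omega$ is no larger at $(j,k)$ than at $(i,k+1)$. We claim that

$$
\omega_{i,k}\le2B\quad\Longrightarrow\quad\|Y_{i,k}-L_{i,k}\|\le\varepsilon_{i,k}.\tag{17}
$$

Assume (17) up to time $k\ge1$, and let $\omega_{i,k+1}\le2B$. Then (17) applies to every entry used to compute $X_{i,k+1}$ in (2). For $l\in\{k-1,k\}$, we have $\|Y_{i,l}\|\le\omega_{i,l}\le t^{-1/2}$.

The linear part of the penalty field at $X_0$ annihilates $U$, and $G[f_i]/g_i$ is a polynomial of degree at most five. Therefore

$$
\begin{aligned}
\alpha\|H_i(X_{i,l})-g_iU\|
&\le2t\|Y_{i,l}-L_{i,l}\|+Ct\big(\|Y_{i,l}\|^2+\|Y_{i,l}\|^3\big)+C\alpha g_i\big(\|Y_{i,l}\|+\|Y_{i,l}\|^5\big)\\
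&\le2\varepsilon_{i,l}+C\big(\sqrt t\,\omega_{i,l}+w^{|i|-m}\big)\omega_{i,l}\\
&\le C\varepsilon_{i,l}.
\end{aligned}
$$

For the last inequality there are two cases. If $|i|+l\ge m$, then $\omega_{i,l}\le3\varepsilon_{i,l}$ and the bracket is at most $2$. Otherwise $\omega_{i,l}\le2e_{i,l}$ and $e_{i,l}\le e_{o,|i|+l}\le Bw^{|i|+l-m}$, so the bracket is at most $2\Theta^{|i|+l-m}$.

If $|i|<m$, then $\sum_jW_{ij}\varepsilon_{j,k}\le\Theta w\varepsilon_{i,k}$. Once $\Theta\theta/2\ge C$, recursion (2) gives

$$
\|Y_{i,k+1}-L_{i,k+1}\|\le(\Theta w+C)\varepsilon_{i,k}\le\Theta z\varepsilon_{i,k}\le\varepsilon_{i,k+1}.
$$

If $|i|=m$, no neighbor has a higher level, so $\|Y_{i,k+1}\|\le C\varepsilon_{i,k}\le\frac12\varepsilon_{i,k+1}$. Also $\|L_{i,k+1}\|=2\Theta^{-k-1}\varepsilon_{i,k+1}\le\frac12\varepsilon_{i,k+1}$. This proves (17).

*Step 3: the penalty overshoots.* With $S:=X^\top X$, we have

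$$
\langle G[f_i](X),X\rangle=\tfrac32g_i\,a^\top XS(S-I_r)X^\top a\ge-\tfrac32.
$$

Hence $\langle H_i(X),X\rangle\ge\beta(\|X\|^4/r-\|X\|^2)-\frac32$, and so

$$
\alpha\|H_i(X_0+Y)\|\ge ct\|Y\|^3\qquad(\|Y\|\ge C).\tag{18}
$$

Let $M_k$ be the maximum of $1$ and all ratios $\|Y_{i,l}\|/\omega_{i,l}$ with $1\le l\le k$. Call $(i,k)$ *critical* if

$$
\|Y_{i,k}\|\ge\max\{B/2,\ M_k\omega_{i,k}/3\}.
$$

By (17), a pair with ratio greater than one has $\omega_{i,k}>2B$. Thus there is a critical pair at time $k$ whenever $M_k>M_{k-1}$. If instead $M_m=1$, then $(o,m)$ is critical, since $\omega_{o,m}=3B/2$ and (17) gives $\|Y_{o,m}\|\ge B/2$. So a critical pair exists.

Let $(i,k)$ be critical. Summing the auxiliary recursion in (1) gives

$$
\mathbf Y_{k+1}=W\mathbf Y_k-\theta\sum_{l<k}(I-W)\mathbf Y_l-\alpha\mathbf H_k.
$$

At vertex $i$, the linear terms have norm at most $M_k\sum_{l\le k+1}\omega_{i,l}\le2M_k\omega_{i,k+1}$. If $w/\Theta^3$ is large enough, (18) applies and gives

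$$
\alpha\|H_i(X_{i,k})\|\ge ctB^2M_k\omega_{i,k}\ge c\,w\Theta^{-3}M_k\omega_{i,k+1}\ge4M_k\omega_{i,k+1}.
$$

Hence $M_{k+1}\ge2M_k$. It follows that there is a critical pair at time $k+1$ and that $\|\mathbf Y_{k+1}\|_\infty\ge2BM_{k+1}$. Iterating proves the theorem. ∎

With probability tending to one, a uniformly random $D$-regular graph contains a tree ball of radius $\lfloor\frac15\log_{D-1}n\rfloor$. Indeed, exploring that ball in the configuration model exposes $\mathcal O(n^{1/5})$ edges and closes a cycle with probability $\mathcal O(n^{-3/5})$, while the model is simple with probability bounded below. Theorem 4 then applies to every $\beta\ge1$ and $n^{-c}\le\alpha\le1/\beta$, where $c>0$ depends only on $d,r,\theta,D$.

We can now identify the best constant in the $\mathcal O(1/K)$ rate up to a factor $n^{o(1)}$.

**Corollary 1 (The optimally tuned rate).** *Let $d>r$ and $\nu=1$. Fix $\theta$, $\sigma$ and a penalty $\beta$ as in Section 3.1. Let $\mathcal E_n(\alpha)$ be the supremum of $\mathcal E$ over all $n$-agent instances satisfying Assumptions 1–3. Then*

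$$
\inf_{0<\alpha\le1/\beta}\mathcal E_n(\alpha)=n^{\gamma/(1+\kappa)+o(1)}.
$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $p>p_*$ and take $\alpha_0$ from Theorem 3.

By Friedman's theorem [18], the nontrivial adjacency eigenvalues of a random $D$-regular graph have modulus at most $2\sqrt{D-1}+1$ with probability tending to one. For a large fixed even $D$, its Metropolis matrix therefore satisfies Assumption 2. For large $n$, Theorem 4 then gives $\mathcal E_n(\alpha)=\infty$ whenever $\alpha_0\le\alpha\le1/\beta$. Theorem 3 gives the same for $n^{-1/((1+\kappa)p)}\le\alpha\le\alpha_0$.

For smaller $\alpha$, give every agent the objective $\phi_1/2$. The common trajectory $Z_k$ satisfies $\|G(Z_k)\|\ge1/4$ for $k\le c/\alpha$. Hence $\mathcal E_n(\alpha)\ge c/\alpha\ge c\,n^{1/((1+\kappa)p)}$. Now let $p\downarrow p_*$. ∎

## 5 Conclusion

With a fixed correction parameter, a spectral gap does not give RF-EXTRA a stepsize independent of the network size. The linear recursion can amplify the error of a single agent by $n^{\gamma+o(1)}$, and the superlinear ambient field can turn this transient into divergence. This determines the stepsize exponent in each of the four cases considered, and it shows that the exponents $1/2$ and $1/4$ of [1] are the limiting values as the gap closes. Reducing the correction parameter to order $1/\log n$ removes the polynomial loss.

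We have not determined the $n^{o(1)}$ factors, the exact exponent for PCA objectives alone, or whether the factor $\log n$ in Theorem 2 is optimal.
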